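# Nearly-Linear-Time Estimation in Thin-Plate GMRF Models on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a randomized algorithm for thin-plate Gaussian Markov random fields on arbitrary graphs, with arbitrary noisy observations at the nodes. The information matrix is $LM^{-1}L+Q$, where $L$ is a weighted graph Laplacian, $Q$ is nonnegative and diagonal, and $M$ is a diagonal matrix of masses, each at least the number of neighbors of its node. The number of arithmetic operations is nearly linear in the total mass, and polylogarithmic in the range of the edge weights and noise levels. It is therefore nearly linear in the number of edges for the degree-normalized prior on every graph, and for the classical thin-plate prior on every graph of bounded degree. Accuracy $\epsilon$ costs a further factor $\log(1/\epsilon)$ for the means and for posterior samples, and $\epsilon^{-2}\log(1/\epsilon)$ for all the variances. No assumption is made on geometry, smoothness or correlation length. We also show that a polylogarithmic dependence on the masses would give a nearly linear solver for every polynomially conditioned sparse linear system.**

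***Index Terms*—Approximate variances, Gaussian Markov random fields, harmonic measure, multiscale preconditioning, thin-plate models.**

## I. Introduction

Interpolation from scattered noisy measurements is a basic use of Gaussian Markov random fields (GMRFs) [1], [2]. Two priors are standard. The *thin-membrane* prior penalizes differences between neighbors. The *thin-plate* prior penalizes the difference between a node and the average of its neighbors, and gives smoother estimates. In both cases one wants the posterior means and variances at a cost roughly proportional to the size of the graph.

Malioutov, Johnson, Choi, and Willsky [1] reduce the variances to a small number of linear systems in the information matrix $J$. Their method, like later sampling methods [3], [4], is as fast as the solver it is given. For the thin-membrane prior the solver is well understood. The matrix is symmetric diagonally dominant (SDD), so it can be solved in nearly linear time on every graph [5], [6]. Variances then follow by random projection [7], and sharper rates are known on expanders [8].

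The thin-plate prior falls outside this theory. Its information matrix is neither diagonally dominant nor walk-summable, even on a square lattice. Matrices of the same form arise in Matérn models [9], surface editing [10], semi-supervised learning [11], and optimal control with partial observations [12]. Without observations, two Laplacian solves suffice. With uniform observations, the preconditioner of Pearson and Wathen [13] reduces the problem to SDD systems. For irregular observations there are fast methods that use Euclidean geometry and regularity of the operator [12], [14], [15]. On general graphs we know of no earlier nearly linear bound, even for the means with unit weights and degree three.¹ Moreover, several small enlargements of the SDD class are as hard as general linear systems [16].

We prove such a bound for every graph of bounded degree and every pattern of node observations, with arbitrary edge weights. For unbounded degrees the bound depends on how the prior is normalized, as stated in Theorem 1.

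The proof first turns the problem into least squares over harmonic functions. We then start random walks from all the nodes and stop them on a sequence of sets whose sizes fall geometrically. The sets are chosen so that no node receives much more than its share of walks. A harmonic function at one scale is an average of its values at the next, and each averaging step can be computed on a small random minor of the graph. This gives a chain of preconditioners whose sizes fall faster than the number of calls to them grows.

Two ingredients have close antecedents. Axiotis, Mądry, and Vladu [17] introduced stopping sets of low congestion. Their congestion is quadratic in the compression ratio, and we need it to be linear. Li and Schild [18] construct small minors from random spanning trees and localization of electrical flows. We use their mechanism, but preserve hitting probabilities in a norm that their spectral guarantee does not control. The outer recursion is that of [5].

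Section II states the result and reduces it to harmonic least squares. Section III builds the multiscale preconditioner from two constructions, which are given in Section IV and Appendix A. Section V discusses the scope of the result. Appendix B states the published tools that we use, labeled T1–T5.

¹ For bounded degree, the reduction in Section II-B and the eigenvalue count of [19] give about $N^{1/3}$ conjugate gradient iterations on $N$ nodes, hence about $N^{4/3}$ operations.

## II. Thin-Plate Models

### A. The Model and the Main Result

Let $\mathcal G=(V,\mathcal E)$ be a graph with $N$ nodes and positive edge weights $w_{ij}$. Its Laplacian is given by $(Lx)_i=\sum_j w_{ij}(x_i-x_j)$. Let $d_i\ge1$ be the *number* of neighbors of node $i$. We consider

$$p(x)\propto\exp\{-\tfrac12x^TJx+h^Tx\},\qquad J=LM^{-1}L+Q. \tag{1}$$

Here $M=\operatorname{diag}(\mu_i)$ holds *masses* $\mu_i\ge d_i$, and $Q=\operatorname{diag}(q_i)$ holds the precisions of the observations, with $q_i=0$ at unobserved nodes. We assume that each component of $\mathcal G$ contains an observed node. This is equivalent to $J\succ0$. The covariance is $P=J^{-1}$ and the mean is $Ph$. The *total mass* is $\mathcal M=\sum_i\mu_i$.

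*1) Examples:* The degree-normalized prior has $\mu_i=d_i$, so $\mathcal M=2|\mathcal E|$. The thin-plate prior of [1, eq. (5)] has unit weights and $\mu_i=d_i^2$, so $\mathcal M=O(N)$ for bounded degree. The matrix $L^2+Q$ is covered, after scaling, with $\mathcal M=N\max_id_i$.

Suppose all the weights and nonzero precisions lie in $[1/W,W]$, with $W\ge2$, and put $\Lambda=\log(\mathcal MW)$. The notation $\tilde O$ hides fixed powers of $\Lambda$. *With high probability* means with probability at least $1-e^{-c\Lambda}$, for any prescribed constant $c$. We count real arithmetic operations and random draws, and do not analyze rounding errors.

**Theorem 1 (Nearly Linear Estimation):** *With high probability, one can construct in $\tilde O(\mathcal M)$ operations a symmetric linear operator $Z$ that can be applied in $\tilde O(\mathcal M)$ operations and satisfies $P/4\preceq Z\preceq4P$. Consequently, for $0<\epsilon<1/2$, with high probability one can compute:*

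*a) a vector $\hat x$ with $\|\hat x-Ph\|_J\le\epsilon\|Ph\|_J$, where $\|x\|_J^2=x^TJx$, in $\tilde O(\mathcal M\log(1/\epsilon))$ operations;*

*b) a zero-mean Gaussian sample whose covariance lies between $(1-\epsilon)P$ and $(1+\epsilon)P$, at the same cost;*

*c) numbers $\hat P_{ii}$ with $|\hat P_{ii}-P_{ii}|\le\epsilon P_{ii}$ for all $i$, in $\tilde O(\mathcal M\epsilon^{-2}\log(1/\epsilon))$ operations.*

Statements a)–c) follow from the first by standard arguments. Richardson iteration turns $Z$ into a symmetric operator $Z_\epsilon$ between $(1-\epsilon/3)P$ and $(1+\epsilon/3)P$ in $O(\log(1/\epsilon))$ steps. This gives a). For independent standard Gaussian vectors $z,z'$, the vector $Z_\epsilon(LM^{-1/2}z+Q^{1/2}z')$ has covariance $Z_\epsilon JZ_\epsilon$, which gives b). Averaging the squares of $O(\Lambda/\epsilon^2)$ samples of accuracy $\epsilon/3$ gives c), as in [3], [7].

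### B. Reduction to Harmonic Least Squares

A *network* is a weighted multigraph whose nodes are divided into an interior $U$ and a boundary $S$. Every interior node must have a path to $S$. Its random walk runs in continuous time, crosses edge $e$ at rate $w_e$, and stops on $S$.

Let $H(v,b)$ be the probability that the walk from $v$ stops at $b$. Then $f=Hg$ is the harmonic extension of $g\in\mathbb R^S$. Let $G$ be the inverse of the interior block of the Laplacian, extended by zero on $S$. Its column $G_v$ gives the expected time that the walk from $v$ spends at each interior node.

For a nonnegative measure $\tau$ on the nodes, write $|\tau|$ for its total and $\|f\|_\tau^2=\sum_x\tau(x)f(x)^2$. Write $\|f\|_{\tau,C}$ when the sum is restricted to $C$.

In the networks below, sizes, total masses, weights and reciprocals of weights are at most $e^{O(\Lambda)}$. By T1, harmonic extensions and products with $G$ can be computed with error $e^{-c\Lambda}$ for any constant $c$. We call such errors *negligible*. They are smaller than every threshold that we test.

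**Proposition 1 (Harmonic Least Squares):** *Give each node of a network a mass $\mu(x)\ge\max(1,\deg x)$, with total $\mathcal M$. Define $A$ by $g^TAg=\|Hg\|_\mu^2$. With high probability one can construct a symmetric operator $Z_A$ with*

$$\Omega(1/\Lambda)\,A^{-1}\preceq Z_A\preceq4A^{-1}.$$

*Constructing it and applying it each take $\tilde O(\mathcal M)$ operations.*

To deduce Theorem 1, put $K=(QM)^{1/2}$ and $F=L+K$, as in [13]. The matrix $F$ is SDD and positive definite. For any vectors $y,y'$, the quantities $\|y\|^2+\|y'\|^2$ and $\|y+y'\|^2+\|y'\|^2$ are within a factor of three. Taking $y=M^{-1/2}Lx$ and $y'=M^{-1/2}Kx$ shows that $J$ is within a factor of three of

$$J'=FM^{-1}F+KM^{-1}K.$$

Form a network with interior $V$ by attaching a new boundary node to each observed node $i$, through an edge of weight $K_{ii}$. Give the new node mass $\mu_i$, and let $M_S$ be the diagonal matrix of these masses. The interior rows of $H$ form the matrix $H_V$ consisting of the observed columns of $F^{-1}K$. Thus

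$$J'=F(M^{-1}+H_VM_S^{-1}H_V^T)F.$$

The Woodbury identity gives

$$J'^{-1}=F^{-1}\big(M-MH_VA^{-1}H_V^TM\big)F^{-1},\qquad A=M_S+H_V^TMH_V. \tag{2}$$

After doubling all the masses, Proposition 1 applies to this network. Replace $F^{-1}$ in (2) by the operator of T1, and $A^{-1}$ by $\Lambda^{O(1)}$ Richardson steps preconditioned by $Z_A$. The norms of all the factors, and of $J'$, are at most $e^{O(\Lambda)}$. The resulting symmetric operator therefore approximates $J'^{-1}$ with negligible relative error, and serves as $Z$.

## III. Multiscale Construction of the Preconditioner

We prove Proposition 1 from two constructions. The first stops the walks before too many of them reach any one node.

**Proposition 2 (Stopping Sets):** *There is a number $X=O(\Lambda^3)$ with the following property. Given a network with $m$ edges, a measure $\tau$, and $\lambda\ge1$, one can find in $\tilde O(m)$ operations, with high probability, a set $C\subseteq U$ with $|C|\le X|\tau|/\lambda$ such that*

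$$\sum_v\tau(v)\Pr_v\{\text{the walk visits }x\text{ before }C\cup S\}\le\lambda\qquad(x\in U\setminus C). \tag{3}$$

*If $|\tau|\le\lambda$, one can take $C=\emptyset$.*

The second approximates selected rows of $H$, at a cost per product that is essentially independent of the size of the network.

**Proposition 3 (Sparse Harmonic Measure):** *Let $C$ be a set of nodes in a network with $m$ edges, and let $H_C$ be the corresponding rows of $H$. Let $\tau\ge1$ be a measure on $C$ with total $n$. Let $\theta\ge1$ be a measure on $S$ with $\theta\ge H_C^T\tau$. For $e^{-O(\Lambda)}\le\epsilon\le1$, one can construct in $\tilde O(m+|C|)$ operations, with high probability, a linear operator $\tilde H$ such that*

$$\|(\tilde H-H_C)g\|_\tau\le\epsilon\|g\|_\theta\quad\text{for all }g. \tag{4}$$

*It has $\tilde O(n/\epsilon^2)$ nonzero columns. It and its transpose can be applied in $\tilde O(n/\epsilon^2)$ operations.*

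### A. The Scales

Let $s$ be an absolute constant, fixed in Section III-C. Let $R=O(\Lambda)$ be the least multiple of $s$ with $2^R\ge3\mathcal M$. Put $\lambda_i=2^i$ and $\beta=XR$.

Start from $C_0=U$ and $\tau_0=\mu$. Given $\tau_i$, apply Proposition 2 to the original network with measure $\tau_i$ and parameter $\lambda_{i+1}$. Call the resulting set $C_{i+1}$. Let $H_i$ be harmonic extension from $C_{i+1}\cup S$, and define

$$\tau_{i+1}=H_i^T\tau_i+\frac{\lambda_{i+1}}{\beta}\mathbf 1_{C_{i+1}}. \tag{5}$$

This measure is supported on $C_{i+1}\cup S$. Computing it takes one SDD solve. We round the result upward by a negligible amount, which the constants below allow.

The measures have three properties:

$$|\tau_i|\le3\mathcal M,\qquad \tau_i\le4\lambda_i\mu,\qquad \|H_iz\|_{\tau_i}\le\|z\|_{\tau_{i+1}}\ \text{ for all }z. \tag{6}$$

The first holds because each step multiplies the total by at most $1+X/\beta=1+1/R$. In particular, we may take $C_R=\emptyset$.

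For the second, a walk that stops at $y$ either starts there or arrives from a neighbor outside $C_{i+1}\cup S$. By (3),

$$(H_i^T\tau_i)(y)\le\tau_i(y)+\lambda_{i+1}\deg y\le3\lambda_{i+1}\mu(y),$$

and induction applies. This is where we use the lower bound on the masses. The third property is Jensen's inequality.

For $f=Hg$, define the quadratic forms

$$\mathcal A_j(g)=\|g\|_\mu^2+\sum_{i=j}^{R}\lambda_i^{-1}\|f\|_{\tau_i,C_i}^2. \tag{7}$$

By (6),

$$g^TAg\le\mathcal A_0(g)\le(4R+1)\,g^TAg, \tag{8}$$

$$\|f\|_{\tau_i}^2\le4\lambda_i\mathcal A_j(g)\qquad(i\ge j). \tag{9}$$

Since $f$ is harmonic, it is the extension by $H_i$ of its values on $C_{i+1}\cup S$. Hence $\|f\|_{\tau_i}$ is nondecreasing in $i$. Bound each of the first $s$ terms of the sum in (7) using $\|f\|_{\tau_{j+s}}$, and apply (9). This gives

$$\mathcal A_{j+s}\le\mathcal A_j\le9\cdot2^s\mathcal A_{j+s}. \tag{10}$$

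### B. Approximating One Scale

We show that $\mathcal A_j$ has a constant-factor approximation of size $\tilde O(\mathcal M/\lambda_j)$. Put $\delta=1/(100R)$.

For each $i$ with $j\le i<R$, apply Proposition 3 to the network with boundary $C_{i+1}\cup S$. Use the rows $C_i$, the restriction of $\tau_i$ to these rows, and

$$\theta_i=\tau_{i+1}+\lambda_i\mathbf 1_S,\qquad \epsilon_i=\delta\sqrt{\lambda_j/\lambda_i}.$$

By (5), the hypotheses hold after both measures are divided by $\lambda_i/\beta$. The resulting operator $\tilde H_i$ costs

$$\tilde O\Big(\frac{\mathcal M\beta}{\lambda_i\epsilon_i^2}\Big)=\tilde O(\mathcal M/\lambda_j)$$

per product. Coarser scales have fewer rows, so we can afford to treat them more accurately.

Set $\tilde f_R=g$. For $i=R-1,\ldots,j$, let $\tilde f_i$ equal $\tilde H_i\tilde f_{i+1}$ on $C_i$ and $g$ on $S$. Put $E_i=\|\tilde f_i-f\|_{\tau_i}$. On $C_i$,

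$$\tilde f_i-f=H_i(\tilde f_{i+1}-f)+(\tilde H_i-H_i)\tilde f_{i+1}.$$

The error $\tilde f_{i+1}-f$ vanishes on $S$. Also, (9) gives $\|f\|_{\theta_i}^2\le9\lambda_i\mathcal A_j(g)$. Using (4) and (6),

$$E_i\le(1+\delta)E_{i+1}+3\delta\sqrt{\lambda_j\mathcal A_j(g)}.$$

Since $E_R=0$, we obtain $E_i\le0.04\sqrt{\lambda_j\mathcal A_j(g)}$, and so

$$\sum_{i\ge j}E_i^2/\lambda_i\le0.01\,\mathcal A_j(g).$$

Let $\tilde A_j$ be the matrix of the form obtained from (7) by substituting $\tilde f_i$ for $f$ in the $i$th term. The triangle inequality gives

$$\tfrac12\mathcal A_j(g)\le g^T\tilde A_jg\le2\mathcal A_j(g). \tag{11}$$

We can write $\tilde A_j=M_S+B_j^TB_j$, where $M_S$ holds the boundary masses. For some $T=\tilde O(\mathcal M)$, the operator $B_j$ involves only a set $S_j$ of at most $T/\lambda_j$ coordinates. It and its transpose cost at most $T/\lambda_j$ per product. Constructing all these operators takes $O(R^2)$ calls to Proposition 3.

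### C. The Recursion

We use the scales $j=0,s,2s,\ldots,R$. By taking unions and doubling $T$, we may assume $S_j\supseteq S_{j+s}$.

We construct symmetric operators $Z_j$ with

$$\tfrac12\tilde A_j^{-1}\preceq Z_j\preceq2\tilde A_j^{-1},$$

equal to $M_S^{-1}$ outside the block $S_j$. Start with $Z_R=M_S^{-1}$. By (10) and (11), the eigenvalues of $Z_{j+s}\tilde A_j$ lie in $[1/8,\,72\cdot2^s]$. Preconditioned Chebyshev iteration on the block $S_j$, with $O(2^{s/2})$ steps, therefore defines $Z_j$.

If $t_j$ is the cost of applying this block, then

$$t_j\le c_02^{s/2}\big(t_{j+s}+T/\lambda_j\big)$$

for an absolute constant $c_0$. Choose $s$ so that $c_02^{s/2}\le2^s/2$. Induction gives $t_j=O(T/\lambda_j)$. By (8) and (11), the operator $Z_A=Z_0$ proves Proposition 1. ∎

## IV. Constructing the Stopping Sets and the Minors

### A. Proof of Proposition 2

Assume $|\tau|>\lambda$. We first find rates at which to kill the walk gradually. We then replace these rates by a random set of traps.

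*1) Choosing the Rates:* Suppose the walk is killed at rate $\kappa_x$ while at $x\in U$. Its Green's matrix is $G^\kappa=(L_{UU}+\operatorname{diag}\kappa)^{-1}$. Put

$$u=G^\kappa\tau|_U,\qquad r_x=u_x/G^\kappa_{xx},\qquad\sigma_x=\kappa_xG^\kappa_{xx}.$$

Then $r_x$ is the mass that reaches $x$ alive. Both $r_x$ and $G^\kappa_{xx}$ are nonincreasing in every rate. The mass killed at $x$ is $\kappa_xu_x=\sigma_xr_x$, so

$$\sum_x\sigma_xr_x\le|\tau|. \tag{12}$$

Start with all interior nodes active and all rates equal to $w_{\min}/m^2$. Since $G_{xx}\le m/w_{\min}$ and $|U|\le m$, initially $\sum_x\sigma_x\le1$.

In each step, estimate every $r_x$ within a factor of two using T1 and T2. An active node whose estimate is at most $\lambda/20$ becomes inactive for good. Every other active node has its rate doubled. Stop after $O(\Lambda)$ steps, when the rate of each node that is still active is at least its weighted degree.

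At the end, inactive nodes have $r_x\le\lambda/10$, and active nodes have $\sigma_x\ge1/2$. A node is doubled only when $r_x>\lambda/40$. By (12), the nodes doubled in one step have $\sum\sigma_x\le40|\tau|/\lambda$ just before that step. The final value of $\sigma_x$ is at most twice its value just before its last doubling. Hence the final rates satisfy

$$\sum_x\sigma_x=O(\Lambda|\tau|/\lambda).$$

*2) Choosing the Traps:* Let $b$ be a large constant multiple of $\Lambda$. Compute estimates $\hat\sigma_x\in[\sigma_x,4\sigma_x]$. Put each $x$ into $C$ independently with probability $\min(1,b^2\hat\sigma_x)$. All active nodes belong to $C$, and $|C|=O(\Lambda^3|\tau|/\lambda)$ with high probability.

Consider the walk without killing. Let $t_*$ be the time at which the integral of $\kappa$ along its path reaches one, with $t_*=\infty$ if it stops on $S$ first. The killed walk follows the same path until this integral reaches an independent exponential variable of mean one. That variable exceeds one with probability $1/e$. This has two consequences.

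First, the mass that visits an inactive node $x$ by time $t_*$ is at most $er_x\le e\lambda/10$.

Second, once the killed walk reaches $y$, its total time there is exponential with mean $G^\kappa_{yy}$. So, except with probability $e|U|e^{-b}$, the walk without killing spends at most $bG^\kappa_{yy}$ at every $y$ before $t_*$. If this holds and $t_*<\infty$, then

$$1\le b\sum_{y\text{ visited by time }t_*}\sigma_y.$$

The probability that $C$ misses all the nodes in this sum is at most $e^{-b}$.

Thus the expected mass that reaches a finite $t_*$ without meeting $C$ is at most $|\tau|(e|U|+1)e^{-b}$. By Markov's inequality, this mass is at most $1/2$ with high probability. The left side of (3) is then at most $e\lambda/10+1/2\le\lambda$. ∎

### B. Unbiased Edge Updates

The operator in Proposition 3 is harmonic extension in a reweighted minor of the network. Here we describe how edges are removed, following the mechanism of [18]. Appendix A selects the edges and bounds the errors.

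Orient each edge $e=(x,y)$ and write $\nabla_ef=\sqrt{w_e}(f(x)-f(y))$. Let $\nabla_eG$ be the function $v\mapsto\nabla_eG_v$, and define

$$\Pi_{ee'}=\nabla_e(\nabla_{e'}G),\qquad \ell_e=\Pi_{ee}.$$

This is the transfer-current matrix of the *wired* graph, in which all boundary nodes are identified.

Multiply the weight of each edge $e$ in a set $D$ by $1+s_e$. The value $s_e=-1$ means deletion and $s_e=\infty$ means contraction. If $f$ is $Hg$ or $G_v$, its counterpart in the new network is

$$f'=f-\sum_{e\in D}\iota_e\nabla_eG,\qquad \iota=\big(\operatorname{diag}(1/s_e)+\Pi_{DD}\big)^{-1}\nabla_Df. \tag{13}$$

Indeed, the changed edges carry the additional scaled currents $\iota_e=s_e\nabla_ef'$. Substituting the first equation of (13) into this relation gives the second. For contraction we take the limit $s_e\to\infty$. The matrix being inverted will always be strictly diagonally dominant.

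To choose the $s_e$, draw a spanning tree $\mathcal T$ of the wired graph, with probability proportional to the product of its weights. Give each $e\in D$ one of two types in advance, and use independent fair coins.

- *Type 1:* If $e\in\mathcal T$, double its weight. Otherwise double its weight or delete it, according to its coin.
- *Type 2:* If $e\notin\mathcal T$, halve its weight. Otherwise halve its weight or contract it, according to its coin.

Only edges outside $\mathcal T$ are deleted, so every interior node keeps a path to the boundary. Only edges of $\mathcal T$ are contracted, so no two boundary nodes merge.

Reveal the outcomes one edge at a time. By Bayes' rule, the conditional law of $\mathcal T$ at each stage is the spanning-tree law of the network as modified so far. By Kirchhoff's theorem, the next edge lies in $\mathcal T$ with probability $\ell$, the current value of its $\ell_e$.

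For a single edge, the scalar factor in (13) is $\xi=(1/s_e+\ell)^{-1}$. Its conditional law is as follows.

| Type | Outcome | Probability | $\xi$ |
|---|---|---|---|
| 1 | double | $(1+\ell)/2$ | $1/(1+\ell)$ |
| 1 | delete | $(1-\ell)/2$ | $-1/(1-\ell)$ |
| 2 | contract | $\ell/2$ | $1/\ell$ |
| 2 | halve | $(2-\ell)/2$ | $-1/(2-\ell)$ |

For both types $\xi$ has conditional mean zero. Hence the hitting probabilities form a martingale.

## V. Scope of the Result

### A. Diagonally Dominant Operators

Theorem 1 remains true when $L$ is any SDD matrix whose nonzero off-diagonal magnitudes and nonzero row excesses $L_{ii}-\sum_{j\ne i}|L_{ij}|$ lie in $[1/W,W]$. We still assume that each component contains an observed node.

To see this, use the standard double cover [20], with nodes $i^+$ and $i^-$. A negative entry $L_{ij}$ gives edges $i^+j^+$ and $i^-j^-$. A positive entry gives edges $i^+j^-$ and $i^-j^+$. These edges have weight $|L_{ij}|$. Join $i^+$ to $i^-$ with weight half the row excess, and give both nodes mass $2\mu_i$ and precision $q_i/2$. The vectors $(x,-x)$ form an invariant subspace on which the new information matrix acts as $J/2$.

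This includes the second-order Matérn models of [9] on quasi-uniform meshes with bounded degree and SDD stiffness matrices.

### B. The Dependence on the Masses

The cost is polylogarithmic in the range of the weights and precisions, but linear in the masses. The following reduction, in the spirit of [16], explains the difference.

**Proposition 4 (Unrestricted Masses):** *Suppose the operator $Z$ of Theorem 1 could always be constructed and applied in $|\mathcal E|\Lambda^{O(1)}$ operations. Let $B$ be any matrix with $k$ nonzero entries, of magnitudes in $[1/W,W]$, and with $B^TB\succeq W^{-2}I$. Then $B^TBx=b$ could be solved to relative error $\epsilon$ in $k\log^{O(1)}(kW)\log(1/\epsilon)$ operations.*

*Proof:* Discard zero rows, split $B=B^+-B^-$ into positive and negative parts, and put

$$\bar B=\begin{pmatrix}B^+&B^-\\B^-&B^+\\I&I\end{pmatrix}.$$

The matrix $\bar B^T\bar B$ acts as $B^TB$ on the vectors $(x,-x)$. It is at least $2I$ on the vectors $(x,x)$.

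Form the bipartite graph on the rows and columns of $\bar B$, with its entries as weights. Row nodes get mass $\mu_0$, the maximum degree, and precision $t$. Column nodes get mass $t$ and are unobserved. Let $D_r$ and $D_c$ hold the weighted degrees. The marginal information matrix of the column nodes has quadratic form

$$\min_y\ \mu_0^{-1}\|D_ry-\bar Bz\|^2+t\|y\|^2+t^{-1}\|D_cz-\bar B^Ty\|^2.$$

Take $t=(kW)^{O(1)}$ large enough. Setting $y=0$ bounds this form above by $2\|\bar Bz\|^2/\mu_0$. The first two terms bound it below by $\|\bar Bz\|^2/(2\mu_0)$.

The column block of $Z$ is therefore within a constant factor of $\mu_0(\bar B^T\bar B)^{-1}$. Richardson iteration with right side $(b,-b)$ completes the proof. ∎

## VI. Conclusion

Means, samples and approximate variances of thin-plate models with node observations can be computed in time nearly linear in the total mass, on any graph and with any edge weights. For the usual priors on graphs of bounded degree, this matches the nearly linear bounds for thin-membrane models that follow from [5], [7].

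The result is asymptotic. The powers of $\Lambda$ are large, and we have not implemented the algorithm. The variance estimates converge at the Monte Carlo rate, and it would be useful to combine the solver with the spliced probes of [1]. Measurements that mix several nodes, such as the bilinear and gravity measurements in [1], are not covered. Priors given by higher powers of the Laplacian also remain open.

## Appendix A
## Stability of the Errors in the Random Minor

We prove Proposition 3 by applying the update of Section IV-B in rounds. A row follows its node under contraction. An interior node that is contracted with a boundary node becomes that boundary node.

In each round, $m$, $G$, $H$ and $\Pi$ refer to the network at the start of the round. Put

$$\mathbf H=\operatorname{diag}(\tau)^{1/2}H_C\operatorname{diag}(\theta)^{-1/2},\qquad\nu=H_C^T\tau.$$

We must keep the total change of $\mathbf H$ below $\epsilon$ in operator norm. We maintain two invariants: $\nu\le2\theta$, and all weights lie between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$. Both hold initially. We stop as soon as

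$$m\le c_1n\Lambda^{11}/\epsilon^2, \tag{14}$$

where $c_1$ is a large constant.

*1) Energy Estimates:* Put $\gamma=1/(8nmw_{\max})$. For an edge $e=(x,y)$, a row $v$ and a boundary node $b$, define

$$\phi_v(e)=G_v(x)+G_v(y)+2\gamma,\qquad\psi_e=\sum_{v\in C}\tau(v)\phi_v(e),$$

$$a_e(v)=\sqrt{\tau(v)}\,\nabla_eG_v,\qquad c_e(b)=\nabla_eH(\cdot,b)/\sqrt{\theta(b)}.$$

By (13), updating the single edge $e$ changes $\mathbf H$ by $-\xi a_ec_e^T$. We claim that

$$\sum_e\frac{a_ea_e^T}{\psi_e}\preceq O(\Lambda)I,\qquad\sum_e\psi_ec_ec_e^T\preceq3I,\qquad\sum_e\psi_e\|c_e\|^2\le2n. \tag{15}$$

For the first bound, recall that $(p-q)^2/(p+q)\le\frac12(p-q)\log(p/q)$ for $p,q>0$. The function $\log(1+G_v/\gamma)$ vanishes on the boundary, so summation by parts gives

$$\sum_e\frac{(\nabla_eG_v)^2}{\phi_v(e)}\le\frac12\sum_e\nabla_eG_v\,\nabla_e\log(1+G_v/\gamma)=\frac12\log(1+G_{vv}/\gamma)=O(\Lambda).$$

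By the Cauchy–Schwarz inequality,

$$\frac{(a_e^Tz)^2}{\psi_e}\le\sum_vz_v^2\frac{(\nabla_eG_v)^2}{\phi_v(e)}.$$

Summing over $e$ proves the first bound.

Next let $f=Hg$. At each interior node $x$, harmonicity gives $\sum_yw_{xy}(f(y)-f(x))^2=-(Lf^2)(x)$. Multiplying by $G_v(x)$ and summing yields

$$\sum_{e=(x,y)}(G_v(x)+G_v(y))(\nabla_ef)^2=\sum_bH(v,b)g_b^2-f(v)^2.$$

Consequently,

$$\sum_e\psi_e(\nabla_ef)^2\le\|g\|_\nu^2+2\gamma n\sum_e(\nabla_ef)^2. \tag{16}$$

The last term is at most $\max_bg_b^2\le\|g\|_\theta^2$. Together with $\nu\le2\theta$, this proves the second bound.

For the third, sum (16) over the coordinate vectors $g$, and use $\theta\ge1$. The first terms total $|\nu|=n$. The last terms total at most one, because two probability vectors have squared distance at most two. This proves (15).

*2) Selecting the Edges:* Put $\rho=n\Lambda/m$. Let $\sqrt\tau$ be the vector with entries $\sqrt{\tau(v)}$. There are at most $n$ rows, and $\|\sqrt\tau\|^2=n$. By (15), each of the three quantities

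$$\|a_e\|^2/\psi_e,\qquad(a_e^T\sqrt\tau)^2/\psi_e,\qquad\psi_e\|c_e\|^2 \tag{17}$$

has average $O(\rho)$ over the edges.

The $\psi_e$ and the second quantity require one solve. The first and third can be estimated by T2. We can therefore identify at least $m/2$ edges on which all three are $O(\rho)$. The $\psi_e$ occupy $O(\Lambda)$ dyadic ranges. Among these edges, we keep a set $D_1$ of size $\Omega(m/\Lambda)$ on which $\psi_e$ is within a constant factor of one number $\psi_*$.

By T3, $\sum_{e,e'\in D_1}|\Pi_{ee'}|\le Y|D_1|$ for a known $Y=O(\Lambda^2)$, which we take to be at least one. Form $D_0$ by keeping each edge of $D_1$ independently with probability $p=1/(100Y)$. For $e\in D_0$, put

$$o_e=\sum_{e'\in D_0\setminus\{e\}}|\Pi_{ee'}|.$$

The expected sum of the $o_e$ is at most $p^2Y|D_1|$. Hence the expected number of edges in $D_0$ with $o_e\le0.02$ is at least $p|D_1|/2$.

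Use T2 to estimate $\ell_e=\sum_{e'}\Pi_{ee'}^2$ and $o_e+\ell_e$, each with relative error $0.005$. Let $D$ contain the edges for which the difference of the estimates is at most $0.05$. Since $\ell_e\le1$, this includes every edge with $o_e\le0.02$ and no edge with $o_e>0.1$. Thus $\mathbb E|D|=\Omega(m/\Lambda^3)$.

Give an edge of $D$ type 1 if its estimated $\ell_e$ is at most $1/2$, and type 2 otherwise. For either outcome, $|1/s_e+\ell_e|\ge0.4$. Now update $D$, using one tree drawn by T4.

*3) Interaction Within a Round:* Divide every $a_e$ by $\sqrt{\psi_*}$ and multiply every $c_e$ by $\sqrt{\psi_*}$. This leaves $a_ec_e^T$ unchanged. By (15) and (17), for $e\in D$,

$$\|a_e\|^2,\ (a_e^T\sqrt\tau)^2,\ \|c_e\|^2=O(\rho),$$

$$\Big\|\sum_{e\in D}a_ea_e^T\Big\|=O(\Lambda),\qquad\Big\|\sum_{e\in D}c_ec_e^T\Big\|=O(1). \tag{18}$$

Let $D_{<e}$ be the edges revealed before $e$. Let primes denote values at the moment when $e$ is reached. Formula (13) gives

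$$a'_e=a_e-\sum_{e'\in D_{<e}}y_{e'e}a_{e'},\qquad c'_e=c_e-\sum_{e'\in D_{<e}}y_{e'e}c_{e'},$$

$$\ell'_e=\ell_e-\sum_{e'\in D_{<e}}y_{e'e}\Pi_{ee'},$$

where

$$y_{\cdot e}=\big(\operatorname{diag}(1/s)+\Pi_{D_{<e}D_{<e}}\big)^{-1}\Pi_{D_{<e},e}.$$

Let $\mathcal O$ be the entrywise absolute value of $\Pi_{DD}$, with its diagonal set to zero. Its row and column sums are at most $0.1$. Expanding the inverse in a Neumann series bounds the matrix $(|y_{e'e}|)$ entrywise by $\sum_{k\ge1}(\mathcal O/0.4)^k$. Hence its row sums, column sums and operator norm are at most $1/3$, whatever the outcomes.

It follows that all the bounds in (18) hold for the primed vectors, with larger constants, and that $|\ell'_e-\ell_e|\le1/30$. The table in Section IV-B now shows that $|\xi_e|\le3$. It also shows that each edge of $D$ is removed with conditional probability at least $1/5$.

*4) Error in One Round:* The change in $\mathbf H$ is the martingale sum

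$$-\sum_{e\in D}\xi_ea'_ec_e'^T.$$

Each term has norm $O(\rho)$. By (18), the two predictable quadratic variations have norms $O(\rho\Lambda)$ and $O(\rho)$. Since $\rho\le1$, T5 bounds the change by $O(\Lambda\sqrt\rho)$ with high probability.

The change in $\nu(b)/\sqrt{\theta(b)}$ is the scalar martingale sum

$$-\sum_{e\in D}\xi_e(a_e'^T\sqrt\tau)c'_e(b).$$

Its increments and its quadratic variation are $O(\rho)$. By T5 and $\theta\ge1$, with high probability every $\nu(b)$ changes by at most $O(\Lambda\sqrt\rho)\,\theta(b)$.

*5) Accumulating the Rounds:* Each round removes an expected fraction $\Omega(\Lambda^{-3})$ of the edges. By Markov's inequality, (14) is reached within $O(\Lambda^4)$ rounds with high probability.

Before then, $\rho\le\epsilon^2/(c_1\Lambda^{10})$. For $c_1$ large enough, the total change in $\mathbf H$ is therefore at most $\epsilon/2$. The total change in $\nu$ is at most $\theta/2$, which maintains the first invariant.

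Each time an edge is selected, it is removed with conditional probability at least $1/5$. With high probability, no edge is selected more than $O(\Lambda)$ times. Its weight changes by a factor of two each time it survives, and we never merge parallel edges. This maintains the second invariant. Applying these bounds up to the first failure, and taking a union bound, justifies their use in every round.

Each round uses $O(\Lambda)$ solves and one spanning tree. The final network has $\tilde O(n/\epsilon^2)$ edges and at most $n$ rows. We discard the boundary nodes that meet no edge and carry no row. Let $\tilde H$ be harmonic extension in this network, computed by the fixed linear operator of T1. The additional error is negligible, so (4) holds. ∎

## Appendix B
## Tools for Solving and Sampling

*T1 (SDD Solvers [5], [6]):* Let $F$ be a positive definite SDD matrix with $m$ nonzero entries. With high probability, one can construct a symmetric linear operator between $(1-\eta)F^{-1}$ and $(1+\eta)F^{-1}$. For the matrices used here, construction and application take $\tilde O(m\log(1/\eta))$ operations.

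We also use two standard iterations. Suppose $Z$ and $A$ are positive definite and the eigenvalues of $ZA$ lie in a known interval $[a,b]$. Then $O(\sqrt{b/a})$ Chebyshev steps give a symmetric linear operator between $A^{-1}/2$ and $2A^{-1}$. Likewise, $O((b/a)\log(1/\eta))$ Richardson steps give one between $(1-\eta)A^{-1}$ and $(1+\eta)A^{-1}$.

*T2 (Norm Sketches [7], [21]):* Consider a matrix with at most $e^{O(\Lambda)}$ rows. With high probability, its products with $O(\Lambda)$ Gaussian vectors determine all its row $\ell_2$ norms to any fixed relative accuracy. The same holds for row $\ell_1$ norms, using Cauchy vectors and medians. In our applications each product costs one SDD solve. In particular, the diagonal of a Green's matrix can be estimated in this way, as in [7].

*T3 (Localization [22]):* The entrywise absolute value of the transfer-current matrix of a weighted graph on $N$ nodes has operator norm $O(\log^2N)$. The bound extends to multigraphs. Loops give zero rows, and splitting an edge into parallel edges conjugates the matrix by a nonnegative isometry.

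*T4 (Spanning Trees [23]):* A weighted random spanning tree of a graph with $m$ edges can be sampled within total variation distance $\eta$ in $O(m\log m\log(m/\eta))$ operations. We take $\eta$ negligible and add it to the failure probability.

*T5 (Matrix Freedman Inequality [24]):* Consider a sum of $d_1\times d_2$ martingale differences $\Delta_k$ with $\|\Delta_k\|\le r$. Suppose the sums of the conditional expectations of $\Delta_k\Delta_k^T$ and of $\Delta_k^T\Delta_k$ both have norm at most $\sigma^2$. Then

$$\Pr\Big\{\Big\|\sum_k\Delta_k\Big\|\ge t\Big\}\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+rt/3}\Big).$$
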